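# Model-Based Learning in POMDPs from Window Coverage Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one trajectory of a tabular partially observable Markov decision process (POMDP) is informative merely because it visits every action-observation window of a fixed length $m$. The logging policy may be unknown, deterministic and history-dependent, and we assume only that transition and observation probabilities are positive. The answer changes when $m$ is quadratic in the number $S$ of hidden states. If $m>S(2S-1)$ and every window is visited $N$ times, a likelihood-based method returns a finite-window policy with loss $\widetilde{\mathcal O}(N^{-1/2})$, with no approximation error due to $m$. For $m$ up to about $S^2/16$, every window can be visited $\Omega(T/\log T)$ times in $T$ steps while every learner suffers constant loss. When the logging policy can be designed, a deterministic one with window length $\mathcal O(S)$ suffices, and this order is also optimal.

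## I. Introduction

POMDPs describe control problems in which the state is seen only through noisy measurements. Learning them can require exponentially many samples [2], so one looks for tractable approximations. A popular one treats the latest $m$ steps as the state of a *superstate MDP* [3], [4].

Jordan and Kamgarpour [1] estimate this MDP from one trajectory, assuming positive transition and observation kernels. They draw actions uniformly at random so that all windows are visited. Their error decreases at the parametric rate until it reaches a floor determined by $m$. Lowering the floor requires covering longer windows, which makes the overall exponent of $1/\epsilon$ larger than two.

This raises a question about the data: *is coverage of the windows of one fixed length enough, by itself, to learn to arbitrary accuracy?* In a fully observed MDP, visiting all state-action pairs is enough, however the actions were chosen.

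Classical results suggest that a length linear in $S$ should work. Two $S$-state stochastic automata that agree on words of length $2S-1$ are equivalent [5]. Controllable linear systems are determined by inputs that are persistently exciting of order linear in the state dimension [6]. However, a deterministic logger tries different windows after different pasts, and the past can cancel what a window would have revealed. We show that this effect makes the threshold quadratic.

The closest guarantees we know of impose further conditions. Zhang et al. [7] obtain parameter recovery from likelihood bounds, under revealing and rank conditions and randomized logging. Russo et al. [8], [9] allow belief-based logging, but require an observability condition. History-dependent logging can make off-policy evaluation exponentially hard [10], and [11] decides whether a given policy separates two given non-Markovian models. None of these works gives a coverage condition that suffices for all positive POMDPs.

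**Contributions.** We work under the two assumptions of [1].

1. We prove that covering the windows of length $S(2S-1)+1$ suffices under every logging policy, with no error floor and no rank or observability condition, see Theorem 1.
2. We prove that a quadratic length is necessary, see Theorem 2.
3. We show that the shortest window of a deterministic policy that explores every such POMDP has length $\Theta(S)$, see Theorem 3.

## II. Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. Distributions are row vectors and $\mathbf 1$ is the all-ones column. Prefixes of a word include the empty word $\emptyset$ and the word itself.

### A. Problem Formulation

**POMDP.** There are $S$ states, actions $\mathcal A=\{0,\dots,A-1\}$ and observations $\mathcal O=\{0,\dots,O-1\}$, where $A,O\ge2$. The dynamics are
$$s_1\sim\mu,\qquad o_t\sim\mathbb O(\cdot\mid s_t),\qquad s_{t+1}\sim\mathbb P(\cdot\mid s_t,a_t).$$
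The reward $r(o_t,a_t)\in[-1,1]$ is known and is discounted by $\gamma\in(0,1)$.

**Histories and policies.** Let $\mathcal H^m=(\mathcal O\times\mathcal A)^{m-1}\times\mathcal O$ be the set of windows of length $m$. The class $\Pi^m$ consists of the deterministic policies that depend on the latest such window, or on the whole history while it is shorter.

**Data and objective.** The learner receives a log $H\in\mathcal H^{T+1}$. Its actions are chosen by an arbitrary rule that uses the observed history and, possibly, independent randomness. Its *coverage* is
$$N_m=\min_{w\in\mathcal H^m}\#\{\text{occurrences of }w\text{ in }H\}.$$
Let $V(\pi\mid h)$ be the discounted value of continuing with $\pi$ after history $h$. Let $V^\star(h)$ be its supremum over all history-dependent policies. One trajectory contains only one draw from $\mu$, so we evaluate a policy from the end of the log:
$$\operatorname{Loss}(\pi)=V^\star(H)-V(\pi\mid H).$$

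### B. Word Representation of a POMDP

Let $\Theta$ be the set of models $\theta=(\mathbb P,\mathbb O)$ satisfying Assumptions 1 and 2 below, and let $\theta^\star$ be the true model. Put $\Sigma=\mathcal A\times\mathcal O$, so that $H$ is $o_1$ followed by a word $U\in\Sigma^T$. Define
$$M_{(a,o)}(s,s')=\mathbb P(s'\mid s,a)\,\mathbb O(o\mid s'),$$
and let $M_u$ be the product of these matrices along a word $u$.

Let $b_\theta$ be the left Perron probability vector of $M_{(0,0)}$, and set
$$p_\theta(u)=b_\theta M_u\mathbf 1,\qquad p_\theta(u\mid x)=p_\theta(xu)/p_\theta(x).$$
With this prior, prepending $(0,0)$ to $x$ does not change $p_\theta(\cdot\mid x)$.

For two models, define
$$f^x(u)=p_\theta(u\mid x)-p_{\theta'}(u\mid x),\qquad \Delta(\theta,\theta')=\sup_{x\in\Sigma^*,\,\sigma\in\Sigma}|f^x(\sigma)|.$$
Expanding the definitions gives
$$f^x(vu)=p_\theta(v\mid x)f^{xv}(u)+f^x(v)\,p_{\theta'}(u\mid xv).\tag{1}$$
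Hence $|f^x(u)|$ is at most the sum of the one-step discrepancies along $u$. In particular, $|f^x(u)|\le|u|\Delta$.

A *series* is a function $g:\Sigma^*\to\mathbb R$, and its *shifts* are $g_v(u)=g(vu)$. The *rank* of a series, or of a family of series, is the dimension spanned by all shifts. It is subadditive under sums and submultiplicative under pointwise products. A bound on the rank survives pointwise limits, since it states that certain minors vanish. The family $\{f^x\}_x$ has rank at most $2S$.

## III. Model-Based Learning Algorithm

### A. Approach and Challenges

We fit a hidden-state model and use it to build a superstate MDP whose windows may be much longer than those covered by the log. There are two difficulties.

1. **Uncontrolled pasts.** For each wrong model, we need one window that exposes it regardless of what precedes that window.
2. **Degenerate models.** The kernels need not be identifiable. The evidence must be proportional to $\Delta$ uniformly over $\Theta$.

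### B. Estimation and Planning Phases

Put $\kappa=\alpha\beta$ and $\tau=1-\kappa$. Let $\mathcal N$ be a maximal subset of $\Theta$ with pairwise distances $\Delta>T^{-1/2}$. We show below that it is finite.

**Algorithm 1.** Input: the log and $S,\alpha,\beta$.

1. Choose $\hat\theta\in\arg\max_{\theta\in\mathcal N}p_\theta(U)$.
2. Set $\ell=\min\{T,\lceil\kappa^{-1}\log(2T)\rceil\}$. Form an MDP on $\Sigma^\ell$ as follows. In state $u$, action $a$ appends $(a,o)$ with probability $p_{\hat\theta}((a,o)\mid u)$ and drops the oldest letter. Rewards are given by $r$.
3. Output an optimal policy $\hat\pi\in\Pi^{\ell+1}$ of this MDP.

### C. Assumptions & Guarantees

**Assumption 1.** All entries of $\mathbb P$ are at least $\alpha>0$.

**Assumption 2.** All entries of $\mathbb O$ are at least $\beta>0$.

In upper bounds, $c$ and $C$ denote positive constants depending only on $S,A,O,\alpha,\beta$.

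**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m>S(2S-1)$ and $\delta\in(0,1)$. Under any logging policy, with probability at least $1-\delta$, either $N_m=0$ or*
$$\operatorname{Loss}(\hat\pi)\le\frac{C}{(1-\gamma)^2}\sqrt{\frac{\log\big(2T/(N_m\delta)\big)}{N_m}}.$$

**Theorem 2.** *Fix $A,O,\gamma$. Let $k\ge3$, $S\ge4k+2$ and $m\le k^2+1$. There exist a reward, an infinite action sequence, a constant $c>0$, and two $S$-state POMDPs satisfying Assumptions 1 and 2 for some $\alpha,\beta$, with the following property. If the sequence is played and $T$ is large enough, then for every learner, in one of the two POMDPs,*
$$P\big(N_m\ge cT/\log T\ \text{ and }\ \operatorname{Loss}\ge c\big)\ge1/3.$$

**Remarks.**

1. Coverage alone therefore leaves an unavoidable error floor up to length $\lfloor(S-2)/4\rfloor^2+1$, and no floor beyond length $S(2S-1)$.
2. The two models in Theorem 2 do not depend on $T$, and the learner may know both. They mix slowly, with $\alpha$ depending on $S$.
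3. The guarantees are statistical. The constant $C$ comes from a compactness argument and is not explicit. We do not claim that the likelihood step is computationally efficient.

**Corollary 1.** *Let $m=S(2S-1)+1$, and repeat a de Bruijn cycle containing every word of $\mathcal A^{m-1}$. For $\epsilon\le1$, a length $T\ge C(1-\gamma)^{-4}\epsilon^{-2}\log(2/\delta)$ gives loss at most $\epsilon$ with probability $1-\delta$.*

*Proof.* Any stretch of three periods contains a given window with conditional probability at least $\beta^m$. Azuma's inequality gives $N_m\ge cT$ except with probability $Ce^{-cT}$. Apply Theorem 1. ∎

A policy in $\Pi^m$ never covers $\mathcal H^{m+1}$. Nevertheless, a suitable one explores with a window of only linear length.

**Theorem 3.**

*(a) For all $S,A,O$ there is a logging policy in $\Pi^m$, with $m$ at most an absolute constant times $S$, such that under Assumptions 1 and 2, with probability at least $1-\delta$,*
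$$\operatorname{Loss}(\hat\pi)\le C(1-\gamma)^{-2}\sqrt{\log(2/\delta)/T}.$$

*(b) If $S\ge4(m+1)$, then for every logging policy in $\Pi^m$ there are a reward, two $S$-state POMDPs with positive kernels, and $c>0$ with the following property. For every $T$, every learner has loss at least $c$ with probability at least $1/3$ in one of them.*

Theorem 3 is proved in the appendix.

## IV. Proof of Theorem 1

We first strengthen filter stability so that it controls the difference of two models relative to its own size. We then construct the exposing window, and finally bound the estimation and planning errors.

### A. Relative Filter Stability

The next lemma is standard (see [16]), and the appendix includes its proof.

**Lemma 1.** *For all beliefs $b,b'$ and words $u$, we have $bM_u\mathbf 1\ge\kappa\,b'M_u\mathbf 1$. The normalizations of $bM_u$ and $b'M_u$ are within $\tau^{|u|}$ in total variation.*

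Lemma 1 alone would leave an additive error $\tau^L$ in the following bound.

**Proposition 1.** *There are $L,C_0$, depending only on $S$ and $\kappa$, such that for all $\theta,\theta'\in\Theta$ and all words $x$,*
$$\Delta(\theta,\theta')\le C_0\max_{|u|\le L}|f^x(u)|.$$

The key estimate (2) below is similar in spirit to the uniform matrix-product bound of [12], which is proved differently.

*Proof.* Fix a letter $\sigma$ and words $x,x'$. Define
$$F(u)=f^{xu}(\sigma)-f^{x'u}(\sigma),$$
$$q(u)=p_\theta(u\mid x)\,p_{\theta'}(u\mid x)\,p_\theta(u\mid x')\,p_{\theta'}(u\mid x').$$
The series $qF$ is a signed sum of four products, each of four series of rank at most $S$. Its rank is thus at most $D=4S^4$. Lemma 1 gives
$$|F(u)|\le2\tau^{|u|},\qquad \kappa^4\le\frac{q(uv)}{q(u)q(v)}\le\kappa^{-4}.$$

Let $\nu=16D^2\log(2D\kappa^{-8})$ and $\omega(l)=\tau^l(l+1)^\nu$. If $F\not\equiv0$, then $|F(u)|/\omega(|u|)$ attains a positive maximum at a word $u$, of length $l$ say. We claim that $l<D$.

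Suppose otherwise, and let $h=\lfloor l/D\rfloor$. For $0\le i\le D$, split $u=y_iz_i$ with $|y_i|=ih$. With $\xi=\tau e^{\nu/(l+1)}$, the matrix
$$B_{ij}=\xi^{(j-i)h}\,\frac{(qF)(y_iz_j)}{q(y_i)q(z_j)},\qquad 0\le i,j\le D,$$
has rank at most $D$. Its diagonal satisfies $|B_{ii}|\ge\kappa^4|F(u)|$.

For $i\ne j$, put $s=(i-j)h/(l+1)$, so that $1/(2D)\le|s|<1$. The word $y_iz_j$ has length $l+(i-j)h$. The maximality of $u$ and the inequality $\log(1+s)\le s-s^2/4$ give
$$|B_{ij}|\le\kappa^{-4}|F(u)|(1+s)^\nu e^{-\nu s}\le\kappa^{-4}|F(u)|e^{-\nu s^2/4}\le\frac{\kappa^4|F(u)|}{2D}.$$
So $B$ is strictly diagonally dominant and has rank $D+1$. This contradiction proves the claim.

Since $|F(u)|\le2\Delta$ and $\omega(l)\ge\tau^D$, it follows that
$$|F(v)|\le2\Delta\,\tau^{-D}\omega(|v|)\quad\text{for all }v.\tag{2}$$
Choose $L$ with $2\tau^{-D}\omega(L-1)\le1/2$. After padding on the left with $(0,0)$, every word has the form $x'v$ with $|v|=L-1$. Thus (2) yields
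$$\Delta\le\max_{\sigma,\ |v|=L-1}|f^{xv}(\sigma)|+\Delta/2.$$
Finally, (1) and $p_\theta(v\mid x)\ge\kappa^{L}$ give $|f^{xv}(\sigma)|\le2\kappa^{-L}\max_{|u|\le L}|f^x(u)|$. ∎

Consider a sequence of model pairs with differences $f_j$ and distances $\Delta_j>0$, together with words $x_j$. The series $f_j^{x_j}/\Delta_j$ is bounded by $|u|$ at each $u$, so a subsequence converges pointwise. We call any such limit a *limit series*.

**Corollary 2.** *No shift of a limit series is identically zero.*

*Proof.* If $g_v\equiv0$, then $g(v)=0$ as well. By (1), $f_j^{x_jv}(u)/\Delta_j\to0$ for every $u$. This contradicts Proposition 1. ∎

### B. A Window That Works after Every Past

We use a linear version of the classical homing-sequence argument for finite automata [13].

**Lemma 2.** *Let $W$ be a shift-invariant space of series with $\dim W\le d$.*

*(a) Every subspace of dimension $j\ge1$ contains a series that is nonzero on some word of length at most $d-j$.*

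*(b) There is a word $v$ of length $d(d-1)/2$ such that every $g\in W$ vanishing on all prefixes of $v$ has $g_v\equiv0$.*

*Proof.* (a) Let $W_i$ consist of the series in $W$ that vanish on all words shorter than $i$. Then
$$W_{i+1}=\{g\in W: g(\emptyset)=0,\ g_\sigma\in W_i\text{ for all }\sigma\}.$$
The chain therefore decreases strictly until it becomes constant, and its intersection is $\{0\}$. Hence $\dim W_{d-j+1}\le j-1$, which proves (a).

(b) Let $Z(v)=\{g_v:g\in W\text{ vanishes on all prefixes of }v\}$. The space $Z(vu)$ is the shift by $u$ of those elements of $Z(v)$ that vanish on all prefixes of $u$. If $\dim Z(v)=j\ge1$, then (a) gives a word $u$ with $|u|\le d-j$ and $\dim Z(vu)<j$.

Starting from the empty word, we reach $Z(v)=\{0\}$ within $\sum_{j=1}^d(d-j)$ letters. Extend $v$ arbitrarily to the stated length. ∎

**Proposition 2.** *Let $n=S(2S-1)$. There is $c>0$ such that every pair $\theta,\theta'\in\Theta$ has a word $v\in\Sigma^n$ with*
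$$\max_{u\text{ prefix of }v}|f^x(u)|\ge c\,\Delta(\theta,\theta')\quad\text{for all }x.$$

*Proof.* Otherwise, for each $j$ there is a pair such that every $v\in\Sigma^n$ has a past $x_{j,v}$ for which the maximum is below $\Delta_j/j$. Pass to a subsequence along which $f_j^{x_{j,v}}/\Delta_j$ converges to a series $g^v$, for each of the finitely many $v$.

Each $g^v$ vanishes on the prefixes of $v$, and the family $\{g^v\}$ has rank at most $2S$. Apply Lemma 2(b) to the span of its shifts. The resulting word $v$ satisfies $(g^v)_v\equiv0$, contradicting Corollary 2. ∎

### C. Model Estimation Guarantee

Condition on $o_1$. Let $P^0$ be the law of $U$ when the posterior of $s_1$ is replaced by $b_{\theta^\star}$. The probability of a log is a policy factor times $bM_U\mathbf 1$, where $b$ is that posterior. Lemma 1 therefore gives $P\le P^0/\kappa$. Write
$$R_\theta=p_\theta(U)/p_{\theta^\star}(U),\qquad\Delta_\theta=\Delta(\theta,\theta^\star).$$

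**Proposition 3.** *Suppose a statistic $N\in[0,T]$ satisfies*
$$\mathbb E^0\big[\sqrt{R_\theta}\,e^{cN\Delta_\theta^2}\big]\le1\quad\text{for all }\theta\in\Theta.\tag{3}$$
*Then with probability at least $1-\delta$, either $N=0$ or $N\Delta_{\hat\theta}^2\le C\log(2T/(N\delta))$. Moreover, (3) holds for $N=N_m$ when $m>S(2S-1)$.*

*Proof.* We follow the local entropy method of Le Cam [14].

*Size of the net.* Map $\theta$ to $(p_\theta(u))_{|u|\le L}\in\mathbb R^J$, where $J\ge2$ counts these words. By Proposition 1 and (1), the sup-distance between two images lies between $\Delta/C_0$ and $L\Delta$. Comparing volumes, at most $(2C_0Lj+1)^J$ net points have $\sqrt T\Delta_\theta\le j$. Hence $\mathcal N$ is finite and
$$\sum_{\theta\in\mathcal N}(1+T\Delta_\theta^2)^{-J}\le C.$$

*Likelihood comparison.* By (3), Markov's inequality and a union bound, with $P^0$-probability at least $1-\kappa\delta/2$ every $\theta\in\mathcal N$ satisfies
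$$\tfrac12\log R_\theta+cN\Delta_\theta^2\le\log(C/\delta)+J\log(1+T\Delta_\theta^2).$$
By maximality, some $\theta_0\in\mathcal N$ has $\Delta_{\theta_0}^2\le1/T$. The one-step $\chi^2$-divergences of $\theta^\star$ from $\theta_0$ are then at most $O/(\kappa T)$, so $\mathbb E^0[1/R_{\theta_0}]\le e^{O/\kappa}$. With $P^0$-probability at least $1-\kappa\delta/2$, we thus have $R_{\hat\theta}\ge R_{\theta_0}\ge\delta/C$.

Both events hold with $P$-probability at least $1-\delta$. On them, $y=N\Delta_{\hat\theta}^2$ satisfies
$$cy\le C\log(2/\delta)+J\log(T/N)+J\log(1+y).$$
Since $J\log(1+y)\le cy/2+C$, the first assertion follows.

*Verification of (3).* For the pair $(\theta,\theta^\star)$, let
$$E=\sum_{t=1}^T\sum_{o\in\mathcal O}\big|f^{U_{<t}}((a_t,o))\big|^2.$$
Any two distributions satisfy $\sum\sqrt{pq}\le\exp(-\|p-q\|_2^2/8)$. Conditioning step by step gives $\mathbb E^0[\sqrt{R_\theta}\,e^{E/8}]\le1$.

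The word $v$ of Proposition 2 occurs at least $N_m$ times in $U$. By (1), each occurrence contains a position whose one-step discrepancy is at least $c\Delta_\theta/n$. A position belongs to at most $n$ occurrences. Therefore $E\ge c^2N_m\Delta_\theta^2/n^3$ on every trajectory, which proves (3). ∎

### D. Guarantee for Planning under Approximation

*Proof of Theorem 1.* Consider a history ending in $u\in\Sigma^\ell$. By Lemma 1, its true next-letter probabilities differ from $p_{\hat\theta}(\cdot\mid u)$ by at most $\Delta_{\hat\theta}+\tau^\ell$. For each action, the next-observation laws thus differ by at most $O\cdot(\Delta_{\hat\theta}+\tau^\ell)$ in $\ell_1$.

View both processes as MDPs on histories. If their kernels are within $e$ in $\ell_1$, subtracting the Bellman equations shows that the two values of any policy are within $e/(1-\gamma)^2$. This is the simulation lemma [15]. The policy $\hat\pi$ is optimal in the fitted process among all history-dependent policies, so
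$$\operatorname{Loss}(\hat\pi)\le\frac{2O}{(1-\gamma)^2}\,(\Delta_{\hat\theta}+\tau^\ell).$$
Now use $\tau^\ell\le CT^{-1/2}$ and Proposition 3. ∎

## V. Proof of Theorem 2

We build a linear system that needs $k+1$ steps for each measurement of a $k$-dimensional register. A window of $k^2$ actions makes at most $k$ measurements, and a suitable past cancels all of them. We then embed the system in a POMDP. Constants in this section may depend on $k,A,O,\gamma$.

### A. A Two-Point Lemma

Let $\chi(o)=\mathbf 1\{o=0\}-1/O$, and take $r(o,a)=\chi(o)$.

**Lemma 3.** *Let $\mathcal P_\eta$ be POMDPs in which the observation after history $h$ and action $a$ has law*
$$\tfrac1O\big(1+\eta\lambda(h,a)\chi(o)\big)+\mathcal O(\eta^2),$$
*uniformly in $h$ and $a$, with $\lambda$ bounded. Let $\Lambda(\pi\mid h)$ be the expected discounted sum of $\lambda$ from $h$ under $\pi$, when observations are independent and uniform. Suppose that*

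1. *$\sup_\pi\Lambda(\pi\mid h)-\inf_\pi\Lambda(\pi\mid h)\ge c_0>0$ for all $h$;*
2. *the total variation between the infinite logs of $\mathcal P_\eta$ and $\mathcal P_{-\eta}$ tends to zero with $\eta$.*

*Then there are $\eta,c>0$ such that, for every $T$, every learner has loss at least $c$ with probability at least $2/5$ in one of $\mathcal P_{\pm\eta}$.*

*Proof.* The law of the next $t$ observations is within $\mathcal O(t|\eta|)$ of uniform. Hence, for $h$ ending in $o$, and uniformly in $\pi$ and $h$,
$$V_\eta(\pi\mid h)=\chi(o)+\eta\,\frac{\gamma\|\chi\|_2^2}{O}\,\Lambda(\pi\mid h)+\mathcal O(\eta^2).$$
The losses of any policy in $\mathcal P_\eta$ and $\mathcal P_{-\eta}$ therefore sum to at least $\eta\gamma\|\chi\|_2^2c_0/O-\mathcal O(\eta^2)$.

Fix $\eta>0$ so small that this is a positive number $2c$ and the total variation is at most $1/5$. Every pair of log and output has loss at least $c$ in one of the models. The two failure probabilities thus sum to at least $4/5$. ∎

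### B. A Linear System That Hides from Every Window

Let $\operatorname{sg}(0)=-1$ and $\operatorname{sg}(a)=1$ for $a\ne0$. Define nonzero integers $\zeta_i$ by
$$\sum_{i=1}^k\zeta_iX^i=X(1-X)^{k-1}.$$
Fix $q_0\in(0,1)$ with $q_0^{k(k+1)/2}>2^{-1/k}$. Let $q=q_0^{1/(3n)}$, where $n$ now denotes a large integer.

The system has a register $w\in\mathbb R^k$ and a delay line $g\in\mathbb R^{k+1}$, both initially zero. Put $\phi(w)=\sum_i\zeta_iw_i$. For a small $\varepsilon>0$, action $a$ performs the simultaneous updates
$$w_i\leftarrow q^iw_i+\operatorname{sg}(a),\qquad g_1\leftarrow\varepsilon\,\mathbf 1\{a=0\}\,\phi(w),$$
$$g_{i+1}\leftarrow\tfrac12\mathbf 1\{a=0\}\,g_i\quad(i<k),\qquad g_{k+1}\leftarrow\tfrac12\mathbf 1\{a\ne0\}\,g_k.$$

The output is $g_{k+1}$. Call an occurrence of $0^ka$ with $a\ne0$ a *test*. Immediately after a test, the output is $\varepsilon2^{-k}\phi(w)$, where $w$ is the register just before the test. At all other times it is zero.

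**Proposition 4.** *For large $n$, there is an action sequence whose outputs are absolutely summable and whose first $T$ letters contain each $v\in\mathcal A^{k^2}$ at $\Omega(T/\log T)$ separated positions.*

*Proof.* **Step 1: cancelling one window.** Tests cannot overlap, so the word $v1$ contains at most $k$ of them. Starting from register $w$, the value of $\phi$ after $t\le k^2$ letters is
$$\sum_{i=1}^k\zeta_iw_i(q^t)^i+\sum_{s=1}^t\operatorname{sg}(v_s)\,\psi(t-s),\qquad\psi(t)=q^t(1-q^t)^{k-1}.\tag{4}$$
As $n\to\infty$, the second sum is $\mathcal O(n^{1-k})$. The nodes $q^t$ tend to one and are $\Omega(1/n)$ apart.

Making (4) vanish at the start of every test prescribes values of size $\mathcal O(n^{1-k})$ for the polynomial $\sum_i\zeta_iw_iX^{i-1}$, at no more than $k$ nodes. The Lagrange basis polynomials have coefficients $\mathcal O(n^{k-1})$. Hence there is a solution $w^v$ that stays bounded as $n\to\infty$.

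**Step 2: preparing the register.** A *preparation* is a left-infinite concatenation of blocks $d\,0\,1$ with $d\in\{0,1\}$. Numbering the blocks backwards, it produces the register
$$w_i=\frac{1-q^i}{1-q^{3i}}+\sum_{j\ge0}\operatorname{sg}(d_j)\,q^{i(3j+2)}.$$
The first term lies in $[0,1]$. Grouping $j$ modulo $n$, the second equals $\sum_{r=0}^{n-1}q^{i(3r+2)}y_i^{(r)}$, where the vectors $y^{(r)}$ range independently over
$$Y=\Big\{\sum_{l\ge0}\pm\,(q_0^{l},q_0^{2l},\dots,q_0^{kl})\Big\}.$$

Apply Theorem 4 in the appendix to $\operatorname{diag}(q_0,\dots,q_0^k)$ and the vector $\mathbf 1$. It shows that $Y$ contains a cube with some center $y^*$ and half-side $r_0>0$. By symmetry, $Y$ also contains the cube centered at $-y^*$.

Let $y^{(r)}$ range over the cube centered at $(-1)^ry^*$. The weights $q^{i(3r+2)}$ decrease in $r$ and lie in $[q_0^k,1]$. Preparations therefore reach every point of a cube with bounded center and half-side $nr_0q_0^k$. Fix $n$ so large that this cube contains every $w^v$.

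**Step 3: the sequence.** Let $v^{(1)},v^{(2)},\dots$ cycle through $\mathcal A^{k^2}$. In round $j$, play the last $\lceil\log(j+1)/\log(1/q)\rceil$ blocks of a preparation for $w^{v^{(j)}}$, followed by $v^{(j)}1$.

The register is always bounded by $1/(1-q)$. When $v^{(j)}$ begins, it is therefore within $\mathcal O(j^{-3})$ of its target. Preparations contain no three consecutive zeros, and both parts of a round end in $1$. Every test thus lies inside some $v^{(j)}1$.

Round $j$ consequently has total absolute output $\mathcal O(j^{-3})$ and length $\mathcal O(\log(j+1))$. Both assertions follow. ∎

### C. Embedding in a POMDP

*Proof of Theorem 2.* Let $K=2k+1$. Choose $\varepsilon$ small, and let $\bar z$ be a small positive multiple of $(w,g)$. The system then reads
$$\bar z_{t+1}=\bar z_tB_{a_t}+c_{a_t},\qquad\bar z_1=0.$$
Here each $B_a$ has zero last row and absolute row sums at most some $\omega<1$, and $\|c_a\|_1<1-\omega$. We can thus choose stochastic matrices $Q_a$ with $Q_a(i,j)>|B_a(i,j)|+|c_a(j)|$.

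On the states $[K]\times\{\pm1\}$, take $\mu$ uniform and define
$$\mathbb P((j,y)\mid(i,x),a)=\tfrac12\big(Q_a(i,j)+y\,[xB_a(i,j)+c_a(j)]\big),$$
$$\mathbb O(o\mid(i,x))=\tfrac1O\big(1+\eta\,x\,\mathbf 1\{i=K\}\chi(o)\big).$$
These kernels are positive for $|\eta|\le1/2$. If $S>2K$, split one state into identical copies.

Let $z_t(i)$ be the probability of $(i,+1)$ minus that of $(i,-1)$, given everything before $o_t$. Then $o_t$ has law $(1+\eta z_t(K)\chi)/O$. Since the last row of $B_a$ is zero, Bayes' rule gives
$$z_{t+1}=\frac{z_tB_{a_t}}{1+\eta z_t(K)\chi(o_t)}+c_{a_t}.$$
As $\|z_t\|_1\le1$, the error $e_t=\|z_t-\bar z_t\|_1$ satisfies
$$e_{t+1}\le\omega e_t+2|\eta|\,|z_t(K)|.\tag{5}$$
Thus $e_t=\mathcal O(|\eta|)$ uniformly. The expansion in Lemma 3 holds with $\lambda$ equal to the next value of $\bar z(K)$.

For condition 1, compare the continuations $1\,d\,1\,0^k\,1\,1\cdots$ with $d=0$ and $d=1$. After any history, their outputs differ at exactly one fixed time. The difference is a fixed nonzero multiple of $\psi(1)\ne0$.

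For condition 2, sum (5) over a finite horizon and use $|z_t(K)|\le|\bar z_t(K)|+e_t$. For $|\eta|\le(1-\omega)/4$, this gives
$$\sum_t|z_t(K)|\le2\sum_t|\bar z_t(K)|$$
on every trajectory. The right side is finite for the sequence of Proposition 4. Coupling the observations step by step, the whole log is within $\mathcal O(|\eta|)$ of one with independent uniform observations. Lemma 3 therefore applies.

Finally, every observation has conditional probability at least $1/(2O)$. Proposition 4 and Azuma's inequality give $N_m\ge cT/\log T$ with probability tending to one in both models. ∎

## VI. Conclusion

In positive POMDPs, coverage of fixed-length windows guarantees learning to arbitrary accuracy once the length passes a threshold of order $S^2$. A designed deterministic logging policy needs a window only of order $S$.

Three questions remain open: the leading constant of the quadratic threshold, its dependence on the mixing rate, and explicit bounds on the constant in Theorem 1.

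## Appendix

### A. Proof of Lemma 1

All entries of $M_\sigma$ lie in $[\kappa,1]$. Hence $bM_\sigma\ge\kappa b'M_\sigma$ entrywise, which gives the first claim.

Conditionally on $u$, the hidden states form a Markov chain whose kernels do not depend on the prior. At a letter $\sigma$ followed by the suffix $v$, put $h=M_v\mathbf 1$. The kernel is
$$\frac{M_\sigma(s,s')h(s')}{(M_\sigma h)(s)}\ge\kappa\,\frac{h(s')}{\sum_{s''}h(s'')}.$$
Each step therefore contracts total variation by the factor $\tau$. ∎

### B. Proof of Theorem 3(a)

The policy stores observed bits in its own actions and hashes them to an action word. The hash is a disperser for algebraic sets, in the spirit of [17].

**The policy.** Let $d=2S$ and $l=c_1d$, where $c_1$ is a large absolute integer. Let $R$ be the largest power of two with $2R\le A^l$. For $1\le j<2R$, let $\langle j\rangle\in\mathcal A^l$ be the base-$A$ expansion of $j$. Call $j\ge R$ a *leaf*.

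Give each leaf a color $\operatorname{col}(j)\in\mathcal A^d$, chosen below, and put $\operatorname{col}(j)=0^d$ for other $j$. *Block $j$* is the action word
$$0^{l+d+1}\;1\;\langle j\rangle\;\operatorname{col}(j)\;1,$$
of length $b=2l+2d+3$.

The policy starts with block $1$. After a non-leaf block $j$, it plays block $2j$ if the latest observation is $0$, and block $2j+1$ otherwise. After a leaf it returns to block $1$.

The word $0^{l+d+1}1$ occurs only at block starts. A window of length $2b+1$ therefore determines the position in the current block, the previous block, and the observation that followed it. So the policy lies in $\Pi^{2b+1}$.

A cycle from block $1$ through a leaf has length $L'=b(1+\log_2R)$. Let $\mathcal L\subset\Sigma^*$ be the set of prefixes of possible cycles.

**Claim.** *For a suitable coloring, every series of rank at most $d$ that vanishes on $\mathcal L$ has a zero shift.*

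*Proof of Claim.* For each leaf $j$, fix a cycle prefix $u_j$ that ends just before $\operatorname{col}(j)$ and uses only observations $0$ and $1$. These words do not depend on the coloring. A *zero set* is a set of leaves $\{j:g(u_j)=0\}$, where $g$ has rank at most $d$.

Such a series has the form $g(u)=\xi G_u\zeta$, where the $d\times d$ matrices $G_\sigma$ represent the shifts. The values $g(u_j)$ are thus polynomials of degree at most $L'+2$ in $\nu=2Ad^2+2d$ variables. By Theorem 5 below, there are at most $Z_0=(R(L'+2)+1)^\nu$ zero sets.

Color the leaves independently and uniformly. The probability that some difference of two zero sets has size at least $2^{-d}R$ and misses a color is at most
$$Z_0^2A^d\exp\big(-R(2A)^{-d}\big).$$
Here $\log Z_0=\mathcal O(Ad^2l\log A)$, while $R(2A)^{-d}\ge A^{l-2d}/4$. The probability is below one for large $c_1$. Fix a coloring for which this event fails.

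Let $g$ have rank at most $d$ and vanish on $\mathcal L$, and let $W$ be the span of its shifts. For a subspace $Z\subseteq W$, put $I(Z)=\{j:g_{u_j}\in Z\}$. This is the zero set of $u\mapsto\varphi(g_u)$, where $\varphi$ is a linear functional that vanishes on $Z$ and on none of the finitely many $g_{u_j}\notin Z$.

Choose $Z$ of least dimension subject to $|I(Z)|\ge2^{\dim Z-d}R$. The space $W$ qualifies, so $Z$ exists. Suppose $Z\ne\{0\}$. By Lemma 2(a), there is a word $v$ with $|v|<d$ such that $Z'=\{h\in Z:h(v)=0\}$ is a proper subspace. Minimality gives
$$|I(Z)\setminus I(Z')|\ge2^{\dim Z-d-1}R\ge2^{-d}R.$$
This set therefore contains a leaf $j$ whose color begins with the actions of $v$. Then $u_jv\in\mathcal L$ but $g(u_jv)\ne0$, a contradiction. Hence $Z=\{0\}$, and any $j$ in the nonempty set $I(Z)$ gives a zero shift. ∎

By the claim and Corollary 2, no limit series vanishes on $\mathcal L$. Consequently,
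$$\max_{u\in\mathcal L}|f^x(u)|\ge c\Delta$$
uniformly over model pairs and pasts. The conditional laws of one cycle thus differ by at least $c\Delta$ in total variation, so their affinity $\sum\sqrt{pq}$ is at most $e^{-c^2\Delta^2/2}$.

Conditioning cycle by cycle proves (3) with $N=\lfloor T/L'\rfloor$. Proposition 3 and Section IV-D give the result for $T\ge L'$. Smaller $T$ are covered by enlarging $C$. ∎

### C. Proof of Theorem 3(b)

By splitting states, we may assume $S=4(m+1)$. Given $\pi\in\Pi^m$, let $a_1^\circ=\dots=a_{m-1}^\circ=0$. Let $a_m^\circ$ differ from the action of $\pi$ on the all-zero window of length $m$.

On the states $(i,x,y)\in[m+1]\times\{\pm1\}^2$, define
$$\mathbb O(o\mid i,x,y)=\begin{cases}\frac1O\big(1+\frac12xy\,\chi(o)\big),&i\le m,\\[2pt]\frac1O\big(1+\eta x\,\chi(o)\big),&i=m+1,\end{cases}$$
$$\mathbb P((j,x',y')\mid(i,x,y),a)=\frac1S\Big(1+\frac{x'}4\Big[\mathbf 1\{j=1\}+\mathbf 1\{j=i+1,\ a=a_i^\circ\}\Big(y+\frac x{2O}\Big)\Big]\Big).$$
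Both kernels are positive. Take $\mu(i,x,y)=(1+x\mathbf 1\{i=1\}/4)/S$.

By induction, the state law before each observation is $(1+xz_i)/S$, with $z_1=1/4$. Indeed, summing over $x$ and $y$ shows that the observation has law $(1+4\eta z_{m+1}\chi/S)/O$, and that
$$z_{i+1}\leftarrow\frac{z_i\,\mathbf 1\{o=0,\ a=a_i^\circ\}}{2S\,\big(1+4\eta z_{m+1}\chi(o)/S\big)}.$$

Thus $z_{m+1}=0$ unless the last $m$ observation-action pairs are $(0,a_1^\circ),\dots,(0,a_m^\circ)$. In that case $z_{m+1}=(2S)^{-m}/4+\mathcal O(|\eta|)$. The expansion in Lemma 3 holds with $\lambda$ a positive multiple of the indicator of this pattern.

The policy $\pi$ never completes the pattern. Its log therefore has the same law for all $\eta$, and $\Lambda(\pi\mid h)=0$ for every $h$. Playing any action followed by $a_1^\circ,\dots,a_m^\circ$ completes the pattern with probability $O^{-m}$ under uniform observations. Both conditions of Lemma 3 hold. ∎

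### D. Cited Results

**Theorem 4** (Hare and Sidorov [18]). *Let $M$ be a real contracting $k\times k$ matrix, and suppose $u,Mu,\dots,M^{k-1}u$ span $\mathbb R^k$. If $|\det M|\ge2^{-1/k}$, then $\{\sum_{l\ge0}\pm M^lu\}$ has nonempty interior.*

**Theorem 5** (Rónyai, Babai and Ganapathy [19]). *A list of $R$ polynomials of degree at most $D$ in $\nu$ variables over a field has at most $\binom{RD+\nu}{\nu}\le(RD+1)^\nu$ zero patterns.*

## References

[1] P. Jordan and M. Kamgarpour, "Model-based learning of near-optimal finite-window policies in POMDPs," arXiv:2604.01024, 2026.

[2] A. Krishnamurthy, A. Agarwal, and J. Langford, "PAC reinforcement learning with rich observations," *NeurIPS*, 2016.

[3] A. D. Kara and S. Yüksel, "Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability," *Math. Oper. Res.*, 2023.

[4] S. Cayci, N. He, and R. Srikant, "Finite-time analysis of natural actor-critic for POMDPs," *SIAM J. Math. Data Sci.*, 2024.

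[5] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

[6] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems Control Lett.*, 2005.

[7] J. Zhang, S. Amin, J. Zhang, and P. Jaillet, "From likelihood convergence to parameter convergence in POMDPs," arXiv:2611.12575, 2026.

[8] A. Russo, A. M. Metelli, and M. Restelli, "Achieving $\widetilde{\mathcal O}(\sqrt T)$ regret in average-reward POMDPs with known observation models," *AISTATS*, 2025.

[9] A. Russo, A. M. Metelli, and M. Restelli, "Spectral learning for infinite-horizon average-reward POMDPs," *NeurIPS*, 2025.

[10] P. Jajoo, "Exponential hardness of off-policy evaluation under history-dependent logging," arXiv:2609.19135, 2026.

[11] K. Murjani and N. Patel, "Exact distinguishability in non-Markovian decision processes," arXiv:2610.01527, 2026.

[12] M. J. Colbrook and G. Stepaniants, "Numerical linear algebra, explained: Twenty problem resolutions," arXiv:2611.40370, 2026.

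[13] T. N. Hibbard, "Least upper bounds on minimal terminal state experiments for two classes of sequential machines," *J. ACM*, 1961.

[14] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, 1973.

[15] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Mach. Learn.*, 2002.

[16] R. van Handel, *Hidden Markov Models*, lecture notes, 2008.

[17] Z. Dvir, "Extractors for varieties," *Comput. Complexity*, 2012.

[18] K. G. Hare and N. Sidorov, "Multidimensional self-affine sets: non-empty interior and the set of uniqueness," *Studia Math.*, 2015.

[19] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, 2001.
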